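# The Exponential Cost of Specialisation by Initialisation in Erf Networks with a Strong Single-Neuron Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric initial weights have been proposed as the main reason why a network stores a feature in one neuron rather than copying it across many. We determine how much asymmetry this takes in a sigmoidal network. We study population gradient flow for a two-layer erf student of any fixed width $p$, with Gaussian inputs and one teacher neuron whose readout weight $s$ tends to infinity. From any fixed readout and almost any fixed first layer, the student converges to $p$ copies of the teacher, with shares tending to $1/p$.

We then let the initialisation depend on $s$. We require that the readouts are $o(s)$, and that each input vector is bounded, at most a constant multiple of its readout in norm, and not anti-aligned with the teacher. Away from critical values, we prove convergence and compute the limiting shares by a water-filling rule in the *logarithms* of the initial readouts. A neuron that leads its nearest rival by a factor $e^{cs}$ takes the whole feature if $c>\kappa$ and fails to do so if $c<\kappa$, where $\kappa\approx1.308$ is an explicit integral. If all initial ratios are at most $e^{cs}$ with $c<\kappa/(p-1)$, no neuron is left unused, and no continual learning method that keeps the first head can fit both the first task and a distinct second one. This constant is also sharp.

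## 1 Introduction

A network with more neurons than its task needs can concentrate each feature in one neuron or spread it over several. The two solutions make the same predictions but behave differently when the task changes. The first has spare neurons, which are central to mechanistic accounts of forgetting (Lee et al., 2022) and which regularisers such as elastic weight consolidation (EWC; Kirkpatrick et al., 2017) can exploit.

The teacher-student framework (Saad & Solla, 1995) is the standard place to ask which solution is learned. Goldt et al. (2019) found that the answer depends on the activation function and on which layers are trained. Jarvis et al. (2025) argued that initialisation matters more than the activation. They analysed a "neural race" (Saxe et al., 2022) between two linear pathways, in which the pathway with the larger weight imbalance finishes before its rival starts. They then computed phase diagrams for two students and one teacher neuron. In these diagrams, asymmetry of the initial readout produces specialisation for both ReLU and erf networks.

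Subsequent theory supports this view for ReLU. Building on the dynamics of Kunin et al. (2024), Wang (2026) proves that large opposite imbalances make one of several duplicate students acquire the teacher. Tsikouras et al. (2026) predict initialisation-dependent shares under SGD. For smooth activations, Zhao et al. (2024) show that the relative initial sizes of the neurons determine the trajectory at vanishing initialisation. We know of no earlier formula for the final shares of a sigmoidal student, and no lower bound on the asymmetry it needs in order to specialise.

We obtain both for a single teacher neuron with large readout $s$. Large targets are where the linear race was illustrated: the linear phase diagram of Jarvis et al. uses singular value $105$. Our **main contributions**, for gradient flow at fixed width as $s\to\infty$, are as follows.

- We **solve the race between erf neurons** for the admissible, non-critical initialisations defined below, including convergence at infinite time (Theorem 1).
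- Within this class we prove **exponential lower bounds with sharp constants** on the asymmetry needed for one neuron to win, and for one neuron to be left unused (Corollary 2).
- We show that **almost every fixed initialisation** leads to maximum entropy in the limit (Theorem 3).
- We show that the threshold for an unused neuron decides whether **continual learning with a fixed first head** is possible at all (Proposition 4).

The proofs use several existing ideas. Following dormant neurons on a logarithmic scale is familiar from saddle-to-saddle analyses (Pesme & Flammarion, 2023; Kunin et al., 2025). There, active neurons reach a critical point before the next one wakes, whereas here they are still growing. Separation of timescales between layers appears in Marion & Berthier (2023) and Berthier et al. (2023) with a fast readout, and in Montanari & Urbani (2025) with a slow one. Our final phase uses moment expansions in the spirit of Chizat (2022) and Zhou et al. (2021).

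Sec. 2 gives the setting and a ReLU baseline. Sec. 3 states the water-filling rule and the lower bounds, Sec. 4 applies them to continual learning, and Sec. 5 discusses their scope. The appendices contain the proofs.

## 2 Specialisation with a strong teacher

Let $x\sim\mathcal N(0,I_d)$ and $\phi(z)=\operatorname{erf}(z/\sqrt2)$. The teacher is $s\,\phi(v\cdot x)$ with $|v|=1$. The student has $p\ge2$ neurons $(h_i,w_i)\in\mathbb R\times\mathbb R^d$, and both of its layers follow the gradient flow of

$$
\mathcal L=\frac\pi4\,\mathbb E\Big[\Big(\sum_{i=1}^p h_i\phi(w_i\cdot x)-s\,\phi(v\cdot x)\Big)^2\Big].
$$

The prefactor only sets the unit of time. This flow is the small learning rate limit of the mean-field equations used by Jarvis et al., with their factor $1/\sqrt d$ absorbed into $w_i$. Dividing the readouts by $s$ gives an equivalent problem with a unit teacher, in which the readout learns $s^2$ times more slowly than the first layer.

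The **share** of neuron $i$ is $m_i=h_i/s$. As in Jarvis et al., $H_h$ and $H_Q$ are the entropies of the probability vectors proportional to $|h_i|$ and to $|w_i|^2$. Both vanish when only one neuron is used, and both equal $\log p$ when all neurons are identical.

The dynamics are symmetric under $(h_i,w_i)\mapsto(-h_i,-w_i)$, so we take the initial readouts to be positive.

**Definition.** A family of initialisations indexed by $s\to\infty$ is *admissible* if, for some constant $B$ and every $i$,

$$
0<h_i(0)=o(s),\qquad |w_i(0)|\le B\min\{1,h_i(0)\},\qquad w_i(0)\cdot v\ge0,
$$

and the *handicaps*

$$
\ell_i=\lim_{s\to\infty}\frac1s\log\frac{\max_jh_j(0)}{h_i(0)}\in[0,\infty]
$$

exist.

The limits always exist along a subsequence. The dimension and the overlaps between students are arbitrary, and the overall scale can be arbitrarily small. The inequalities hold for all bounded initialisations with zero teacher overlap that are output-heavy, meaning $\lambda_i=h_i^2-|w_i|^2>0$. This is the sign of imbalance considered by Jarvis et al.

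**The homogeneous baseline.** Suppose for a moment that the activation is linear or ReLU, and that $w_i(0)=h_i(0)u$ for a common vector $u\ne0$. Proportional neurons then receive proportional gradients, a well-known invariance. Neuron $i$ therefore supplies the fraction

$$
h_i(0)^2\Big/\sum_jh_j(0)^2 \tag{1}
$$

of the output throughout the flow. Any diverging lead gives asymptotically complete specialisation, whatever the value of $s$.

## 3 Specialisation explained by water-filling

### 3.1 The race between saturating neurons

A small erf neuron behaves linearly and grows exponentially, so a multiplicative lead gives it only a logarithmic lead in time. Once its input weights are of order one, boundedness of $\phi$ limits its readout to linear growth. All neurons that have reached this stage gain share at the same rate, regardless of how much they already hold. The leader can win outright only by fitting the whole target before any rival wakes.

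Two rates make this precise. Put $b=1/\sqrt2$, and for a total share $M\in[0,1]$ define

$$
\beta(M)=\Big(M^2+\sqrt{1-M^2+M^4}\Big)^{-1/2},
$$

$$
k(M)=b-M\beta(M),\qquad g(M)=\arcsin\big(b\beta(M)\big)-M\arcsin\big(\beta(M)^2\big).
$$

We will show that dormant neurons grow at exponential rate $s\,k(M)$, while active neurons gain share at rate $g(M)$. The ratio $k/g$ lies between two positive constants on $[0,1)$ (Lemma 5). Set

$$
\Phi(M)=\int_0^M\frac{k(u)}{g(u)}\,du,\qquad \Psi=\Phi^{-1},\qquad \kappa=\Phi(1).
$$

Numerical quadrature gives $\kappa\approx1.308$. No proof uses this value.

Given the handicaps, let $S(\Lambda)=\sum_j(\Lambda-\ell_j)_+$. Define the *water level* $\Lambda_*$ and the set $A$ by

$$
S(\Lambda_*)=\kappa,\qquad A=\{i:\ell_i<\Lambda_*\}.
$$

The initialisation is *non-critical* if no $\ell_i$ equals $\Lambda_*$.

**Theorem 1.** *Fix $p$ and an admissible, non-critical family of initialisations. For all sufficiently large $s$, the flow converges to a point of zero loss with the following properties.*

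1. *Every $i\in A$ has $w_i=v$, and $\sum_{i\in A}h_i=s$. As $s\to\infty$,*
$$
\frac{h_i}{s}\longrightarrow\mu_i:=\int_{\ell_i}^{\Lambda_*}\Psi'\big(S(\Lambda)\big)\,d\Lambda>0 .
$$
2. *Every $i\notin A$ has $|h_i|+|w_i|\le e^{-cs}$, for some $c>0$ independent of $s$.*

*In particular, $H_Q\to\log|A|$ and $H_h\to-\sum_{i\in A}\mu_i\log\mu_i$.*

The proof is in Appendices A–C. The vector with entries $(\Lambda_*-\ell_i)_+/\kappa$ is the *sparsemax* of $-\ell/\kappa$ (Martins & Astudillo, 2016). The limiting shares have the same support and agree with it up to absolute constant factors. By contrast, (1) is the *softmax* of the numbers $2\log h_i(0)$. Saturation thus replaces a softmax at fixed temperature by a warped sparsemax at temperature $\kappa s$.

### 3.2 Specialisation requires exponential asymmetry

**Corollary 2.** *Consider an admissible family, ordered so that $0=\ell_1\le\dots\le\ell_p$, and let $s$ be large.*

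1. *If all ratios $h_i(0)/h_j(0)$ are $e^{o(s)}$, then every final share tends to $1/p$.*
2. *If $\ell_2>\kappa$, the first neuron converges to exactly $(s,v)$. If $\ell_2<\kappa$ and the family is non-critical, at least two neurons converge to $v$ with shares bounded away from zero.*
3. *If $\ell_p<\kappa/(p-1)$, every neuron converges to $v$ with a share bounded away from zero. For each $c>\kappa/(p-1)$, the initialisation $h(0)=(1,\dots,1,e^{-cs})$, $w_i(0)=0$ leaves the last neuron exponentially small.*

*Proof.* In part 1 all handicaps vanish, so $\Lambda_*=\kappa/p$ and $\mu_i=1/p$. For part 2, $S(\ell_2)=\ell_2$, so $\ell_2$ lies on the same side of $\Lambda_*$ as of $\kappa$. For part 3, $S(\ell_p)\le(p-1)\ell_p<\kappa$ gives $\ell_p<\Lambda_*$. In the example, $\Lambda_*=\kappa/(p-1)<c$. Theorem 1 applies in each case. ∎

For two students with initial readout ratio $e^{\ell s}$, the limiting share of the slower one is

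$$
\mu_2=\begin{cases}\tfrac12\big(1-\Psi(\ell)\big),&0\le\ell<\kappa,\\[2pt]0,&\ell>\kappa.\end{cases}
$$

The limit of $H_Q$ jumps from $\log2$ to $0$ at $\ell=\kappa$. Even a final split of three to one requires $\ell=\Phi(1/2)\approx0.53$.

The same initial weights can therefore give opposite outcomes for different activations. Take $h(0)=(1,1/s)$ and $w_i(0)=h_i(0)u$, with $u\perp v$ and $|u|=1/2$. The second neuron supplies a fraction $1/(1+s^2)$ of the output in a linear or ReLU network. In an erf network its final share tends to $1/2$.

### 3.3 Fixed initialisations are forgotten

Corollary 2 covers every point $(r,\theta,\sigma_W)$ of the mean-field phase diagram of Jarvis et al. with $r>0$ and $0<\theta\le\pi/4$. For a strong teacher, all of these points approach maximum entropy. In a fixed dimension, no admissibility assumption is needed.

**Theorem 3.** *Fix $d$, $p$ and any $h(0)\in\mathbb R^p$. For Lebesgue-almost every $(w_1(0),\dots,w_p(0))$, the flow converges for all sufficiently large $s$, and its limit satisfies*

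$$
(h_i/s,\;w_i)=\pm\big(1/p+o(1),\;v\big)\qquad\text{for every }i.
$$

This includes the fully asymmetric readout $(r,0,\dots,0)$ with a Gaussian first layer of any positive variance. The proof is in Appendix D.

## 4 Consequences for continual learning

After the first task, consider a second teacher with unit direction $v'$ and fixed similarity $\gamma=v\cdot v'\in(-1,1)$. As in the multi-head setting of Jarvis et al., the first head keeps its trained shares $m_i$. The first layer and a new head $m'$ are free. The errors, normalised by the teachers' amplitudes, are

$$
\mathcal E_1=\mathbb E\Big[\Big(\phi(v\cdot x)-\sum_im_i\phi(w_i\cdot x)\Big)^2\Big],\qquad
\mathcal E_2=\mathbb E\Big[\Big(\phi(v'\cdot x)-\sum_im_i'\phi(w_i\cdot x)\Big)^2\Big].
$$

**Proposition 4.** *Under the assumptions of Theorem 1, there is $c>0$ such that the following holds for all large $s$.*

1. *If $|A|=p$, then $\mathcal E_1+\mathcal E_2\ge c$ for every first layer and every second head, however large.*
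2. *If $|A|<p$, then some first layer and second head give $\mathcal E_2=0$ and $\mathcal E_1\le e^{-cs}$.*

Jarvis et al. observed that EWC fails without specialisation, and explained this by the equal importance it gives to redundant neurons. In our regime, part 1 shows that no other importance measure can remove the obstruction. Neither can replay, unless the first head is retrained. By Corollary 2, admissible initialisations avoid it only if their dynamic range is at least $e^{(\kappa/(p-1)-o(1))s}$, and any larger constant in the exponent is enough. The proof is in Appendix E.

## 5 Limitations and Perspectives

Our results concern one teacher neuron, Gaussian inputs and gradient flow. They are asymptotic in $s$ at fixed width, and we give no explicit value of $s$ beyond which they apply. They do not contradict the simulations of Jarvis et al., whose sigmoidal teachers have readouts of order one. They show that the effect seen there cannot hold uniformly in the scale of the target.

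The lower bounds need some restriction on the initial weights. For example, $h=(s,1)$, $(w_1,w_2)=(v,0)$ is a stationary point in which one neuron holds the whole feature, and it violates only the condition $h_i(0)=o(s)$. We do not treat critical handicaps, or $s$-dependent families whose input weights are unbounded or much larger than their readouts. Extending the rule to those families, to several teacher neurons and to finite learning rates remains open.

## References

- R. Berthier, A. Montanari, K. Zhou. Learning time-scales in two-layers neural networks. arXiv:2303.00055, 2023.
- L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. *Mathematical Programming*, 2022.
- S. Goldt, M. Advani, A. Saxe, F. Krzakala, L. Zdeborová. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. *NeurIPS*, 2019.
- D. Jarvis, S. Lee, C. Dominé, A. Saxe, S. Sarao Mannelli. A theory of initialisation's impact on specialisation. *ICLR*, 2025. arXiv:2503.02526.
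- J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. *PNAS*, 2017.
- D. Kunin et al. Get rich quick: exact solutions reveal how unbalanced initializations promote rapid feature learning. *NeurIPS*, 2024.
- D. Kunin et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. *NeurIPS*, 2025.
- S. Lee, S. Sarao Mannelli, C. Clopath, S. Goldt, A. Saxe. Maslow's hammer for catastrophic forgetting: node re-use vs node activation. *ICML*, 2022.
- S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, 1963.
- P. Marion, R. Berthier. Leveraging the two timescale regime to demonstrate convergence of neural networks. arXiv:2304.09576, 2023.
- A. Martins, R. Astudillo. From softmax to sparsemax: a sparse model of attention and multi-label classification. *ICML*, 2016.
- A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. *NeurIPS*, 2025.
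- S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*, 2023.
- D. Saad, S. Solla. On-line learning in soft committee machines. *Physical Review E*, 1995.
- A. Saxe, S. Sodhani, S. Lewallen. The neural race reduction: dynamics of abstraction in gated networks. *ICML*, 2022.
- N. Tsikouras, Y. Pantis, A. M. Inane, M. Hamidi, I. Mitliagkas. SGD selects initialization-dependent representation in overparameterized ReLU networks. arXiv:2611.30467, 2026.
- T. Wang. Hidden gauge controls feature specialization in ReLU networks. arXiv:2608.06766, 2026.
- J. Zhao, Z. Bai, Y. Zhang. Disentangle sample size and initialization effect on perfect generalization for single-neuron target. arXiv:2405.13787, 2024.
- M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. arXiv:2102.02410, 2021.

## Appendix A. Geometry of the loss

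For an input vector $w$, write

$$
N=\sqrt{1+|w|^2},\qquad y=w/N,\qquad a=w\cdot v,\qquad \alpha=y\cdot v .
$$

A superscript $\perp$ denotes the component orthogonal to $v$. We regard $F(y)=\phi(w\cdot x)$ as an element of $L^2$, with inner product $\langle f,f'\rangle=\frac\pi2\mathbb E[ff']$. The standard Gaussian integral (Saad & Solla, 1995) reads

$$
\langle F(y),F(y')\rangle=\arcsin(y\cdot y').
$$

It extends $F$ continuously to the closed unit ball. The teacher is $sF(bv)$. Since $\arcsin t=\sum_{n\text{ odd}}c_nt^n$ with positive summable coefficients,

$$
\Big\|\sum_j\xi_jF(y_j)\Big\|^2=\sum_{n\text{ odd}}c_n\Big|\sum_j\xi_jy_j^{\otimes n}\Big|^2. \tag{2}
$$

Consequently the $F(y_j)$ are **linearly independent** when the $y_j$ are nonzero and distinct up to sign. To see this, choose $u$ so that the numbers $(u\cdot y_j)^2$ are distinct and nonzero, contract each tensor with $u^{\otimes n}$, and use the Vandermonde determinant.

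Define

$$
M=\sum_im_i,\qquad \rho=F(bv)-\sum_im_iF(y_i),\qquad L=\tfrac12\|\rho\|^2,
$$

$$
P(w)=\langle\rho,F(y)\rangle=\arcsin(b\alpha)-\sum_jm_j\arcsin(y\cdot y_j).
$$

Derivatives of $P$ are taken with $\rho$ fixed. Its gradients in $w$ and in $y$ are related by $\nabla P=N^{-1}(I-yy^\top)\nabla_yP$. Since $\mathcal L=s^2L$, the flow is

$$
\dot m_i=P(w_i),\qquad \dot w_i=s^2m_i\nabla P(w_i)=s\,h_i\nabla P(w_i), \tag{3}
$$

and it satisfies

$$
-\dot L=\sum_iP(w_i)^2+s^2\sum_im_i^2|\nabla P(w_i)|^2. \tag{4}
$$

The flow exists for all time because the loss is smooth and nonnegative. The input vectors stay in the span of $v$ and the $w_i(0)$, so for Theorem 1 we may take $d=p+1$. Since $L$ decreases and $F$ is bounded, the shares are Lipschitz in time, uniformly in $s$.

The function $\beta$ decreases strictly from $1$ to $b$ on $[0,1]$. For $M\in(0,1)$, it is the unique root in $(0,1)$ of

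$$
\frac{b}{\sqrt{1-b^2\beta^2}}=\frac{M\beta}{\sqrt{1-\beta^4}}. \tag{5}
$$

Indeed, with $u=\beta^2$ this equation says $M^2=\frac{1+u}{u}\cdot\frac{1-u}{2-u}$, and both factors decrease in $u$. Put

$$
\rho_M=F(bv)-MF(\beta v),\qquad L_*(M)=\tfrac12\|\rho_M\|^2,\qquad U_M(\alpha)=\arcsin(b\alpha)-M\arcsin(\beta\alpha).
$$

Then $\langle\rho_M,F(y)\rangle=U_M(\alpha)$, $k(M)=U_M'(0)$ and $g(M)=U_M(\beta)$.

**Lemma 5.** *Let $0\le M<1$.*

- *(a) $U_M'>0$ on $[0,\beta)$, $U_M'<0$ on $(\beta,1)$, and $U_M>0$ on $(0,1]$. The ratio $k/g$ lies between two positive constants on $[0,1)$.*
- *(b) Suppose all $m_i\ge0$, $|y_i|\le1$ and $\alpha_i\ge0$. Then $L\ge L_*(M)$, with equality exactly when $y_i=\beta v$ for every $i$ with $m_i>0$.*
- *(c) Suppose all $m_i>0$, $|y_i|<1$, $\alpha_i>0$ and $\nabla P(w_i)=0$. Then $y_i=\beta v$ for every $i$.*

*Proof.* (a) The sign claims are immediate for $M=0$. Otherwise (5) gives

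$$
U_M'(\alpha)=\frac{b\,\big(1-\sqrt{1-\Delta}\big)}{\sqrt{1-b^2\alpha^2}},\qquad
\Delta=\frac{(\beta^2-b^2)(\beta^2-\alpha^2)}{(1-b^2\beta^2)(1-\beta^2\alpha^2)} .
$$

This proves the sign of $U_M'$. It also shows that $k$ and $g=\int_0^\beta U_M'$ are both of exact order $\beta^2-b^2$ as $M\to1$. They are continuous and positive on $[0,1)$, so the bounds on $k/g$ follow.

It remains to prove $U_M(1)>0$. By (5), $U_M(1)$ is a positive multiple of $V(b)-V(\beta)$, where $V(t)=t^{-1}\sqrt{1-\beta^2t^2}\,\arcsin t$. For $b\le t\le\beta$,

$$
\frac{tV'(t)}{V(t)}\le\frac{t}{\sqrt{1-t^2}\,\arcsin t}-\frac1{1-t^4}.
$$

The right side is negative when $\arcsin t-t(1+t^2)\sqrt{1-t^2}>0$. This expression equals $(\pi-3)/4$ at $t=b$, and its derivative $t^2(4t^2-1)/\sqrt{1-t^2}$ is positive for $t\ge b$. Hence $V(b)>V(\beta)$.

(b) Expanding the square gives

$$
L-L_*(M)=\tfrac12\|\rho-\rho_M\|^2+\sum_im_i\big(g(M)-U_M(\alpha_i)\big).
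$$

Every term is nonnegative by (a). Equality forces $\sum_im_iF(y_i)=MF(\beta v)$, and $\alpha_i=\beta$ whenever $m_i>0$. Linear independence then gives $y_i=\beta v$ for these neurons.

(c) Put $q_{ij}=y_i^\perp\cdot y_j^\perp$. Since $\nabla_yP(y_i)=0$,

$$
0=-\sum_im_i\,y_i^\perp\cdot\nabla_yP(y_i)=\sum_{i,j}\frac{m_im_j\,q_{ij}}{\sqrt{1-(\alpha_i\alpha_j+q_{ij})^2}} .
$$

Expand in powers of $\alpha_i\alpha_j$ and $q_{ij}$. The series converges absolutely because $\alpha_i\alpha_j+|q_{ij}|\le|y_i||y_j|<1$. It is a combination, with nonnegative coefficients, of the terms

$$
\sum_{i,j}m_im_j(\alpha_i\alpha_j)^nq_{ij}^{\,l}=\Big|\sum_im_i\alpha_i^n(y_i^\perp)^{\otimes l}\Big|^2 .
$$

The term $(n,l)=(1,2)$ has coefficient one, so it vanishes. Taking the trace of its tensor gives $\sum_im_i\alpha_i|y_i^\perp|^2=0$. Hence every $y_i^\perp=0$.

Now put $\zeta_i=1/(2-\alpha_i^2)\in(0,1)$. The equation $v\cdot\nabla_yP(y_i)=0$ becomes $\Theta(\zeta_i)=1$, where

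$$
\Theta(\zeta)=\sum_jm_j\big(1+(\alpha_j^{-2}-2)\zeta\big)^{-1/2}.
$$

The function $\Theta$ is convex on $[0,1]$ and $\Theta(0)=M<1$, so it takes the value $1$ at most once. All $\alpha_i$ are therefore equal, and their common value solves (5). ∎

## Appendix B. Dynamics of the race

This appendix follows the flow until almost all of the target has been fitted.

**Proposition 6.** *Fix an admissible family and $\nu\in(0,1)$, and define $\Lambda_\nu$ by $S(\Lambda_\nu)=\Phi(1-\nu)$. For large $s$ there is a time $T_s$ at which $M=1-\nu$. At that time, as $s\to\infty$,*

- *$m_i\to\int_{\min(\ell_i,\Lambda_\nu)}^{\Lambda_\nu}\Psi'(S(\Lambda))\,d\Lambda$ for every $i$;*
- *$y_i\to\beta(1-\nu)\,v$ if $\ell_i<\Lambda_\nu$;*
- *$\limsup s^{-1}\log(|h_i|+|w_i|)\le\Lambda_\nu-\ell_i$ if $\ell_i>\Lambda_\nu$.*

*Proof.* Constants may depend on $p$, $B$ and $\nu$, but not on $s$.

**Step 0: removing a very small common scale.** Suppose $h_{\max}=\max_jh_j(0)<s^{-2}$. Write $z_i=(h_i,w_i)$ and $z=(z_1,\dots,z_p)$, and use the time $\tau=st$. Near the origin, (3) reads

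$$
\frac{dz_i}{d\tau}=b\,(a_i,\,h_iv)+O\big(|z|^2|z_i|\big).
$$

The linear part is symmetric, with simple top eigenvalue $b$ and eigenvector $(1,v)$. Let $\tau_1=b^{-1}\log\big(1/(s\,h_{\max})\big)$, which tends to infinity. Grönwall's inequality gives $|z_i(\tau)|\le2|z_i(0)|e^{b\tau}$ up to $\tau_1$, with $\int_0^{\tau_1}|z|^2d\tau=O(s^{-2})$. By variation of constants,

$$
e^{-b\tau_1}z_i(\tau_1)=\tfrac12\big(h_i(0)+a_i(0)\big)(1,v)+o\big(h_i(0)\big).
$$

The state at $\tau_1$ is admissible, has the same handicaps, and has largest readout of order $1/s$. Restarting there if necessary, we may assume $s^{-2}\le h_{\max}=o(s)$. Then

$$
s^{-1}\log h_i(0)\to-\ell_i. \tag{6}
$$

**Step 1: forces near the optimal curve.** Define

$$
D=\sum_im_i|y_i-\beta(M)v|,\qquad \mathcal K=\{w:a\ge|w|/2\},\qquad P_M(w)=U_M(\alpha).
$$

Consider states with all $m_i\ge0$, $M\le1-\nu$ and $D\le\delta$. Let $\Pi$ be the projection orthogonal to $w$. From $P-P_M=\sum_jm_j[\arcsin(y\cdot\beta v)-\arcsin(y\cdot y_j)]$ we obtain

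$$
\begin{aligned}
|P-P_M|&\le C\sqrt D&&\text{for all }w,\\
|\nabla P-\nabla P_M|&\le CD&&\text{for }|w|\le1,\\
|\Pi\nabla_y(P-P_M)|&\le CD&&\text{for }w\in\partial\mathcal K\setminus\{0\}.
\end{aligned}
$$

The first bound uses the $\frac12$-Hölder continuity of $\arcsin$, and the second uses $|y|\le b$. For the third, the map $y'\mapsto\Pi y'/\sqrt{1-(y\cdot y')^2}$ has norm at most one on the unit ball. It is uniformly Lipschitz for $|y'-\beta v|\le1/4$, because $|y\cdot y'|\le3/4$ there.

By Lemma 5(a) and compactness, $U_M(\alpha)\ge c\alpha$ on $[0,1]$ and $U_M'\ge c$ on $[0,1/2]$, uniformly for $M\le1-\nu$. Recall that $P(0)=P_M(0)=0$. Fixing $\delta$ small enough gives three properties.

- **(F1)** $P(w)\ge c|y|$ on $\mathcal K$.
- **(F2)** $\nabla P$ points strictly into $\mathcal K$ at every boundary point.
- **(F3)** If $w\in\mathcal K$ and $a\le\varepsilon\le1/2$, then
$$
P(w)=a\big(k(M)+O(D+\varepsilon^2)\big),\qquad v\cdot\nabla P(w)=k(M)+O(D+\varepsilon^2).
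$$

To check (F2) at $w\ne0$, note that the derivative of $a/|w|$ along $\nabla P$ is a positive multiple of $v\cdot\Pi\nabla_yP=\frac34U_M'(\alpha)+O(D)$. At the apex, $\nabla P(0)=k(M)v+O(D)$. Property (F3) follows from $\nabla P_M(w)=k(M)v+O(|w|^2)$ and $|w|\le2a$.

Set $T=1+\kappa/\min_{[0,1-\nu]}k$. Let $T_s$ be the first time at which $D=\delta$, $M=1-\nu$, some $h_i=0$, or $t=T$. We work on $[0,T_s]$.

**Step 2: every neuron enters the cone.** For $t\le s^{-1/2}$ we have $M=o(1)$. Uniformly on $|w|\le2B$, it follows that

$$
\nabla P(w)=\frac{b\,(v-\alpha y)}{N\sqrt{1-b^2\alpha^2}}+o(1).
$$

Consider a neuron that starts outside $\mathcal K$. While $a\ge0$ and $|w|\le2B$, (3) gives

$$
\dot a\ge csh,\qquad \frac{d|w^\perp|}{da}\le o(1),\qquad -o(1)|w|\le\frac{d(h^2)}{da}\le C|w|.
$$

Until it enters $\mathcal K$ we have $0\le a<|w^\perp|/\sqrt3$. Hence $|w^\perp|\le(1+o(1))|w(0)|$ and $|w|<2|w(0)|\le2B$. Since $|w(0)|\le Bh(0)$, the readout stays within constant factors of $h(0)$. The bound on $\dot a$ then forces entry within time $O(1/s)$.

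Let $t_i^0$ be the entry time, with $t_i^0=0$ for a neuron that starts in $\mathcal K$. At this time $h_i+a_i$ is within constant factors of $h_i(0)$. Afterwards, (F2) keeps $w_i$ in $\mathcal K$ and (F1) makes $h_i$ nondecreasing. Thus no readout vanishes and every $\alpha_i$ stays nonnegative. Since $D\le2M$ and $M$ is Lipschitz, $T_s$ is bounded below by a positive constant.

**Step 3: neurons with positive share have bounded input weights.** Each $w_i$ lies in $\mathcal K$ or has norm at most $2B$. All products $y_i\cdot y_j$ are therefore bounded away from $-1$. Put $\psi(t)=t/\sqrt{1-t^2}$, and note that $\psi(|y|^2)\ge(N-1)/2$. By (3),

$$
N_i^3\dot N_i=s^2m_i\Big[\psi(b\alpha_i)-\sum_jm_j\psi(y_i\cdot y_j)\Big]\le s^2m_i\big(C_1-\tfrac12m_iN_i\big).
$$

Multiplying by $N_i$ gives $N_i^4\dot N_i\le s^2C_1^2/2$, so $N_i=O(s^{2/5})$ on $[0,T_s]$.

Suppose that $m_i\ge\mu>0$ on some interval. Whenever $N_i\ge4C_1/\mu$ there, we have $N_i^2\dot N_i\le-s^2\mu^2/4$. Since $N_i^3=o(s^2)$, the bound $N_i\le4C_1/\mu$ holds on the whole interval except for an initial part of length $o(1)$.

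**Step 4: dormant and active neurons.** Fix a small $\varepsilon>0$. Let $t_i$ be the first time in $[t_i^0,T_s]$ at which $a_i\ge\varepsilon$, or $T_s$ if there is none. For $t_i^0\le t<t_i$, (F3) gives

$$
\dot h_i=s\,a_i\big(k(M)+O(D+\varepsilon^2)\big),\qquad \dot a_i=s\,h_i\big(k(M)+O(D+\varepsilon^2)\big). \tag{7}
$$

For small $\delta$ and $\varepsilon$, both brackets lie between positive constants. Hence $d(h_i^2)\le C\,d(a_i^2)$, and so $m_i=o(1)$ up to time $t_i$. Moreover $\dot a_i>0$ whenever $a_i=\varepsilon$. After $t_i$ we therefore have $a_i\ge\varepsilon$, and (F1) gives $\dot m_i\ge c\varepsilon$.

It suffices to prove the proposition along some subsequence of each sequence $s\to\infty$. By Arzelà–Ascoli, we may assume that $T_s\to\bar T$ and that $m_i(\min\{t,T_s\})\to\bar m_i(t)$ uniformly. The preceding bounds show that $t_i$ converges to the last zero $\bar t_i$ of $\bar m_i$ in $[0,\bar T]$. In particular, $\bar t_i$ does not depend on $\varepsilon$.

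**Step 5: the flow tracks the optimal curve.** Let $E=L-L_*(M)$, which is nonnegative by Lemma 5(b). Take a closed interval $J\subset(0,\bar T)$ of positive length that contains none of the $\bar t_i$. Call neuron $i$ active if $\bar t_i<\min J$.

On $J$, active neurons have shares bounded below, $a_i\ge\varepsilon$ and, by Step 3, bounded input weights. All other shares tend to zero. By (4),

$$
\int_J\sum_im_i^2|\nabla P(w_i)|^2\,dt\le L(0)/s^2 .
$$

We can therefore choose one time in $J$ for each $s$ so that $\nabla P(w_i)\to0$ for all active $i$. Every limit point of the active neurons at these times satisfies the hypotheses of Lemma 5(c). Hence $E\to0$ at these times. The same conclusion is immediate if no neuron is active, and also at $t=0$, because then all shares tend to zero.

Since $L$ is nonincreasing, for $t'\le t$ we have

$$
E(t)\le E(t')+\big|L_*(M(t))-L_*(M(t'))\big| .
$$

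The functions $t\mapsto L_*(M(t))$ are equicontinuous. Using finitely many intervals $J$, we can make the chosen times as dense as we like. Thus $\sup_{[0,T_s]}E\to0$.

Both $E$ and $D$ are continuous on the compact set $\{m_i\ge0,\ M\le1-\nu,\ |y_i|\le1,\ \alpha_i\ge0\}$. By Lemma 5(b), $D$ vanishes wherever $E$ does. Therefore

$$
\sup_{[0,T_s]}D\to0. \tag{8}
$$

**Step 6: the limiting equations.** Put $\bar M=\sum_i\bar m_i$ and $\Lambda(t)=\int_0^tk(\bar M)\,dt'$. For $\bar t_i<t<\bar T$, (8) gives $y_i\to\beta(\bar M)v$ and $\rho\to\rho_{\bar M}$. Passing to the limit in (3) shows that $\bar m_i'=g(\bar M)$ there.

Now add the two equations in (7), integrate, and use (8). Uniformly on $[t_i^0,t_i]$,

$$
\frac1s\log(h_i+a_i)=\frac1s\log h_i(0)+\Lambda(t)+O(\varepsilon^2)+o(1). \tag{9}
$$

At $t=t_i$ the left side is at most $o(1)$, and it tends to zero if $t_i<T_s$. Using (6) and letting $\varepsilon\to0$, we obtain $\Lambda(\bar t_i)\le\ell_i$, with equality if $\bar t_i<\bar T$. Since $\Lambda$ is strictly increasing, almost everywhere on $[0,\bar T]$ we have

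$$
\bar m_i'=g(\bar M)\,\mathbf 1\{\Lambda>\ell_i\},\qquad \Lambda'=k(\bar M).
$$

It follows that $\Phi(\bar M)=S(\Lambda)$, because both sides start at zero and have the same derivative. Hence

$$
\frac{d\bar m_i}{d\Lambda}=\Psi'\big(S(\Lambda)\big)\,\mathbf 1\{\Lambda>\ell_i\}. \tag{10}
$$

One handicap is zero, so $\Lambda\le S(\Lambda)\le\kappa$, and therefore $\bar T\le T-1$. Together with (8) and Step 2, this shows that $M(T_s)=1-\nu$ for large $s$. Thus $\Lambda(\bar T)=\Lambda_\nu$.

Integrating (10) proves the first claim, and (8) gives the second. If $\ell_i>\Lambda_\nu$, then (9) forces $t_i=T_s$ for small $\varepsilon$ and large $s$. The third claim follows from (9) and $|w_i|\le2a_i$, on letting $\varepsilon\to0$. ∎

## Appendix C. Convergence and proof of Theorem 1

The loss is degenerate at a solution with duplicated neurons. We must rule out slow drift of the shares and late waking of the unused neurons. In this appendix, constants depend on neither $s$ nor $\nu$.

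Write

$$
R=\|\rho\|,\qquad u_i=w_i-v\quad(i\in A),\qquad Z=\sum_{i\notin A}\big(h_i^2+|w_i|^2\big).
$$

As $\nu\to0$ we have $\Lambda_\nu\uparrow\Lambda_*$ and $\beta(1-\nu)=b+O(\nu)$. By Proposition 6 and non-criticality, there are constants $\mu,\chi>0$ such that, for each small $\nu$ and all large $s$, the state at $T_s$ satisfies

$$
2\mu\le m_i\le1\ \text{ and }\ |u_i|\le C\nu\quad(i\in A),\qquad R\le C\nu,\qquad Z\le e^{-2\chi s}. \tag{11}
$$

**Step 1: a local decay estimate.** Let $\Omega$ be the set of states with $\mu\le m_i\le2$ and $|u_i|\le\varepsilon_0$ for $i\in A$, where $\varepsilon_0$ is a small constant. Define

$$
\sigma_0=1-\sum_Am_i,\qquad \sigma_1=\sum_Am_iu_i,\qquad \sigma_2=\sum_Am_iu_iu_i^\top,\qquad \rho_A=F(bv)-\sum_Am_iF(y_i).
$$

Put $z=v\cdot x$. Since $\phi''(z)=-z\phi'(z)$, Taylor expansion in $L^2$ gives

$$
\rho_A=\sigma_0\phi(z)-\phi'(z)\Big(\sigma_1\cdot x-\tfrac12z\,x^\top\sigma_2x\Big)+O(\varepsilon_0\operatorname{tr}\sigma_2).
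$$

The main term is an injective linear function of $(\sigma_0,\sigma_1,\sigma_2)$, with $\sigma_2$ symmetric. Indeed, if it vanishes, then letting $z\to\infty$ gives $\sigma_0=0$, and the polynomial in brackets must be zero. For small $\varepsilon_0$ we conclude that

$$
|\sigma_0|+|\sigma_1|+\operatorname{tr}\sigma_2\le C\|\rho_A\|\qquad\text{on }\Omega. \tag{12}
$$

Suppose in addition that $Z\le R$ and $0<R\le1$. For large $s$ we have $\|\rho-\rho_A\|\le CZ/s\le R/2$. Hence $\|\rho_A\|\le2R$ and $\langle\rho,\rho_A\rangle\ge R^2/2$.

By Cauchy–Schwarz, $P$ and its derivatives of order at most three are $O(R)$. Applying the trapezoidal rule to each difference $P(w_i)-P(v)$ gives

$$
\langle\rho,\rho_A\rangle=\sigma_0P(v)-\tfrac12\nabla P(v)\cdot\sigma_1-\tfrac12\sum_Am_i\nabla P(w_i)\cdot u_i+O(\varepsilon_0R\operatorname{tr}\sigma_2).
$$

Let $\Gamma_0=\max_A|P(w_i)|$ and $\Gamma_1=\max_A|\nabla P(w_i)|$. Then $|P(v)|\le\Gamma_0+C\varepsilon_0R$ and $|\nabla P(v)|\le\Gamma_1+C\varepsilon_0R$. With (12), this yields

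$$
R^2\le C\big(R\,\Gamma_0+\sqrt R\,\Gamma_1+\varepsilon_0R^2\big).
$$

Choose $\varepsilon_0$ small enough to absorb the last term. Then $\Gamma_0\ge cR$ or $\Gamma_1\ge cR^{3/2}$, and (4) gives

$$
-\dot R\ge c\min\{R,\;s^2R^2\}. \tag{13}
$$

**Step 2: reaching exponentially small loss.** Let $T'$ be the first time from $T_s$ onwards at which the state reaches $\partial\Omega$, or $Z=e^{-\chi s}$, or $R\le e^{-\chi s}$. Estimate (13) holds until then. Therefore

$$
\int_{T_s}^{T'}R\,dt\le C\int_{e^{-\chi s}}^{C\nu}\Big(1+\frac1{s^2R}\Big)dR\le C(\nu+1/s). \tag{14}
$$

In particular, $T'$ is finite. On $[T_s,T']$ we have three bounds.

- Each share moves by $O(\nu+1/s)$, since $|\dot m_i|\le CR$.
- Each $|u_i|^2$ is $O(\nu)$, by (12) and the monotonicity of $R$.
- $Z\le e^{-2\chi s+C\nu s+C}$, since (3) and $P(0)=0$ give $|\dot Z|\le CsRZ$.

For small $\nu$ and large $s$, these bounds and (11) exclude the first two stopping conditions. Hence both $R$ and $Z$ are at most $e^{-\chi s}$ at time $T'$.

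**Step 3: infinite time.** We use the gradient inequality of Łojasiewicz (1963): near a zero of a real analytic function $L$, one has $|\nabla L|\ge c|L|^\vartheta$ for some $c>0$ and $\vartheta\in(0,1)$.

Our $L$ is analytic in $(m,w)$ and does not depend on $s$. By compactness, one such inequality holds at all points of $\{|m_i|\le3,\ |w_i|\le3\}$ at which $L$ is small enough. By (3) and (4), the speed of $(m,w)$ is at most $s^2|\nabla L|$, while $-\dot L\ge|\nabla L|^2$. As long as the trajectory stays in this compact set, its length after $T'$ is therefore at most

$$
s^2\int\frac{-\dot L}{cL^\vartheta}\,dt\le Cs^2L(T')^{1-\vartheta}.
$$

This is exponentially small in $s$. The trajectory thus stays in the set and converges. Its limiting loss is zero because $-\dot L\ge c^2L^{2\vartheta}$. The neurons outside $A$ remain exponentially small, which proves part 2 of the theorem.

In the limit, the neurons in $A$ have positive shares and input vectors near $v$, and all other input vectors are near $0$. Linear independence forces $w_i=v$ for $i\in A$, and $\sum_Am_i=1$. Finally, each limiting share is within $C\nu+o(1)$ of its value at $T_s$. Apply Proposition 6, letting $s\to\infty$ and then $\nu\to0$. This proves part 1. ∎

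## Appendix D. Proof of Theorem 3

Use the time $\tau=st$. The interaction terms in (3) carry a factor $1/s$. On bounded intervals of $\tau$, each neuron therefore converges to a solution of the decoupled system

$$
h'=P_0(w),\qquad w'=h\nabla P_0(w),\qquad P_0(w)=\arcsin(b\alpha).
$$

Here $P_0$ has the sign of $a$, and $v\cdot\nabla P_0>0$. The set $\{ha>0\}$ is forward invariant, and it is entered immediately if exactly one of $h$ and $a$ vanishes.

Suppose that every decoupled neuron lies in this set at some time $\tau_0$. After sign flips, the true states at time $\tau_0/s$ form an admissible family with zero handicaps. Theorem 1 then gives the conclusion. It remains to show that, for each $h(0)$, almost every $w(0)$ leads into $\{ha>0\}$. By symmetry, and discarding the null set $a(0)=0$, we may assume $h(0)>0>a(0)$.

Let $\xi(u)$ solve $d\xi/du=\nabla P_0(\xi)$ from a point $w$ with $a<0$. While $\xi\cdot v<0$, the norm $|\xi|$ decreases, so $\xi\cdot v$ increases at a rate bounded below. It crosses zero transversally at a finite time $u(w)$, which is smooth in $w$. Define

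$$
I(w)=-2\int_0^{u(w)}P_0(\xi(u))\,du .
$$

While $h>0$, the neuron follows this curve with $du=h\,d\tau$ and $d(h^2)=2P_0\,du$. If $h(0)^2>I(w(0))$, it reaches $a=0$ with $h>0$ in finite time. If $h(0)^2<I(w(0))$, then $a$ stays bounded away from zero until $h$ vanishes, which again takes finite time. In both cases the neuron enters $\{ha>0\}$.

The remaining points form a level set of $I$. This set is null, because $\nabla I\cdot\nabla P_0=2P_0\ne0$. ∎

## Appendix E. Proof of Proposition 4

If $j\notin A$, move $w_j$ to $v'$, keep the other input vectors, and let the second head read only neuron $j$ with $m_j'=1$. Then $\mathcal E_2=0$ and $\mathcal E_1\le4m_j^2$, which is exponentially small by Theorem 1. This proves part 2.

For part 1, suppose that $|A|=p$ and that $\mathcal E_1+\mathcal E_2\to0$ along some sequence $s\to\infty$. After a rotation, all vectors lie in $\mathbb R^{p+2}$, with $v$ and $v'$ fixed. Pass to a subsequence on which each $y_i$ converges to some $\bar y_i$ in the closed unit ball. Then $\sum_i\mu_iF(\bar y_i)=F(bv)$, and linear independence gives

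$$
\sum_{\bar y_i=bv}\mu_i-\sum_{\bar y_i=-bv}\mu_i=1 .
$$

All $\mu_i$ are positive and they sum to one, so every $\bar y_i$ equals $bv$.

The second head may diverge along the sequence. To handle this, consider the odd polynomial

$$
q(t)=t\prod_{i=1}^p\big(t^2-(y_i\cdot v')^2\big),
$$

whose coefficients are bounded. By (2), for each odd $n\le2p+1$,

$$
\Big|b^n-\sum_im_i'(y_i\cdot v')^n\Big|\le C\sqrt{\mathcal E_2}.
$$

Combine these inequalities using the coefficients of $q$. Since $q$ vanishes at every $y_i\cdot v'$, we obtain $|q(b)|\le C\sqrt{\mathcal E_2}\to0$. But $y_i\cdot v'\to b\gamma$, so $q(b)\to b^{2p+1}(1-\gamma^2)^p>0$. This contradiction proves part 1. ∎
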